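# Sharp adaptive testing for constant volatility from ranks alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The process $dZ_t=\sigma(t)dW_t$ is sampled at times $0,1/n,\dots,1$, and only the ordering of the sampled values is recorded. We show that this ordering suffices to test constancy of $\sigma$ at the exact sup-norm detection boundary of the fully observed model. The test has finite-sample level $\alpha$, is invariant under all increasing transformations of the data, and attains the minimax constant for every Hölder exponent $\beta>0$ and every radius, knowing neither. The ranks are nevertheless not asymptotically sufficient. We prove that their likelihood is locally asymptotically mixed normal, and that they keep on average exactly $5/12$ of the information about a linear trend in volatility.

**Keywords:** Level crossings, local time, multiscale test, rank likelihood, sharp adaptivity.

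## 1 Introduction

Let $W$ be a Brownian motion, let $\sigma:[0,1]\to(0,\infty)$ be deterministic and square-integrable, and let
$$dZ_t=\sigma(t)\,dW_t,\qquad Z_0=z_0,\quad t\in[0,1]. \tag{1.1}$$
We observe $g(Z_0),g(Z_{1/n}),\dots,g(Z_1)$ for an unknown strictly increasing function $g$, on which no regularity is imposed, and we test
$$H_0:\ \sigma\text{ is constant}\qquad\text{versus}\qquad H_1:\ \sigma\text{ is not constant}. \tag{1.2}$$

For $g(x)=x$, Brutsche and Riepl (2026) found the minimax separation rate of (1.2) over Hölder classes. For known smoothness $\beta\le1$, they also attained the exact constant. They justify their measure of separation by its invariance under rescaling of $Z$. A nonlinear change of scale, however, changes the hypothesis: constant volatility of a log-price is not constant volatility of the price. This leads to the question studied here.

*How much power is lost if the test must be invariant under every increasing transformation?*

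Such a test sees only the ranks of the observations. These are ranks of levels, so the sizes of the increments, on which volatility tests are built, are not available. The answer has two parts.

- In the minimax sense, nothing is lost. A single rank test attains the exact constant of the fully observed model for all $\beta>0$. Even for known $g$, this removes the restriction $\beta\le1$ and the need to know $\beta$.
- Against alternatives $\sigma^2=1+uF/\sqrt n$, there is a random loss. The ranks lose precisely the part of $F(t)$ that can be written as a function of $W_t$ along the realized path.

Multiscale tests with a scale-dependent penalty are due to Dümbgen and Spokoiny (2001), and Rohde (2008) developed a signed-rank version for regression with independent errors. Ranks of the levels of a random walk were used for unit root testing by Granger and Hallman (1991); see also Xie and Zhu (2026) on rank correlations of independent walks. Bu, Hadri and Kristensen (2021) study unknown transformations of parametric diffusions, with estimation over a long time span. For independent observations, local asymptotic normality of rank likelihoods was proved by Bickel and Ritov (1997) and Hoff, Niu and Wellner (2014). We know of no earlier detection boundary or information bound for ranks under infill sampling.

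Our test estimates the gap between two consecutive order statistics by the reciprocal of the number of increments that jump over it. It is classical that crossing numbers approximate local time (Azaïs, 1989; Jacod, 1998). Two further facts are needed here. On short time windows, the reconstruction error is of smaller order than the statistical noise. Moreover, a change of volatility in time cannot be hidden by a change of scale in space.

Section 2 constructs and calibrates the test. Section 3 contains the minimax results, and Section 4 computes the information in the ranks. The main ideas are indicated after the statements, and the proofs are in Section 5.

## 2 The multiscale rank test for constant volatility

Let $R_k=\#\{l:Z_{l/n}<Z_{k/n}\}$ and $\mathbf R_n=(R_0,\dots,R_n)$. The ranks do not depend on $g$ or $z_0$, so we take $z_0=0$. Put
$$S_k=\sqrt n\,Z_{k/n},\qquad \xi_k=S_k-S_{k-1},\qquad s_k^2=n\int_{(k-1)/n}^{k/n}\sigma(t)^2dt,\qquad \mu=\sqrt{2/\pi}.$$
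Under $\mathbb P_\sigma$, the steps $\xi_k\sim\mathcal N(0,s_k^2)$ are independent, and $\mathbb E|\xi_k|=\mu s_k$.

Let $S_{(0)}<\dots<S_{(n)}$ be the order statistics. Step $k$ *crosses the $i$th gap* $(S_{(i-1)},S_{(i)}]$ if $R_{k-1}\wedge R_k<i\le R_{k-1}\vee R_k$. Let $N_i\ge1$ be the number of steps crossing it.

Suppose that $\sigma=1$ and that the walk has $\ell$ points per unit length near some level. Then the gaps there have mean length $1/\ell$, and each is crossed about $\mu\ell$ times. We therefore estimate $|\xi_k|$ by the rank statistic
$$\hat\xi_k=\mu\sum_{i:\ k\text{ crosses gap }i}\frac1{N_i}. \tag{2.1}$$
This is unreliable near the extremes of the path. We call a set $I\subset\{1,\dots,n\}$ of consecutive indices *admissible* if $N_i\ge\sqrt n/\log n$ for every gap crossed by a step in $I$.

To describe the accuracy of (2.1), let $\chi_k$ be the indicator of $(S_{k-1}\wedge S_k,\,S_{k-1}\vee S_k]$, and let $K_I$ be the union of these intervals over $k\in I$. Then $K_I$ is an interval. Set
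$$N(x)=\sum_{k=1}^n\chi_k(x),\qquad \theta(x)=\frac1{N(x)}\sum_{k=1}^n\frac{\chi_k(x)}{s_k}.$$
Admissibility of $I$ means that $N\ge\sqrt n/\log n$ on $K_I$.

**Theorem 2.1 (Reconstruction from ranks).** *Let $0<a\le\sigma\le1/a$ and $\delta=\|\sigma^2-1\|_{\sup}$. There are $C$ and $n_0$, depending only on $a$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. For all admissible $I$ and all $x\in K_I$,*
$$\Big|\sum_{k\in I}\hat\xi_k^2-\theta(x)^2\sum_{k\in I}\xi_k^2\Big|\le(\log n)^C\big(\sqrt{|I|}+\delta|I|\big)\Big(\frac{|I|}n\Big)^{1/4}.$$

For $\sigma=1$ we have $\theta=1$ and $\delta=0$, so on short windows the error is negligible compared with the noise level $\sqrt{|I|}$. Adding up the individual errors, which are of order $n^{-1/4}$, would not give this. We obtain the necessary cancellation by writing their weighted sum as an integral in space and bounding it pathwise.

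To define the test, let $j_0=\lceil\sqrt{\log n}\,\rceil$, $h_0=2^{-j_0}$ and $D_n=\lceil\log\log n\rceil$. The *cells* of level $j$ are
$$I_{j,l}=\{k:(l-1)2^{-j}<k/n\le l2^{-j}\},\qquad j_0\le j\le\log_2n-j_0,\quad1\le l\le2^j.$$
Put
$$X_I=\frac{\mathbb 1\{I\text{ admissible}\}}{\sqrt{2|I|}}\sum_{k\in I}(\hat\xi_k^2-1),\qquad
\Psi_n=\max_j\max_{0\le l\le2^j-D_n}\bigg\{\Big(\sum_{i=1}^{D_n}X_{I_{j,l+i}}^2\Big)^{1/2}-\sqrt{2\log2^j}\bigg\}.$$
The penalty is that of Dümbgen and Spokoiny (2001). The sum of squares over neighbouring cells replaces their kernel, which would have to be tuned to $\beta$.

**Theorem 2.2 (Calibration).** *The law of $\Psi_n$ under $\mathbb P_c$ is the same for all constants $c>0$, and $\mathbb P_c(\Psi_n>\epsilon)\to0$ for every $\epsilon>0$.*

For $\alpha\in(0,1)$, let $\kappa_n^\alpha$ be the $(1-\alpha)$-quantile of $\Psi_n$ under $\mathbb P_1$, and define
$$T_n=\mathbb 1\{\Psi_n>\kappa_n^\alpha\}. \tag{2.2}$$
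If $n$ is so small that the maximum is empty, set $T_n=0$. This test has level $\alpha$ for every $n$, $c$ and $g$.

## 3 Minimax optimality and sharp adaptivity

### 3.1 Measuring deviations from constancy

We keep the distance and the smoothness classes of Brutsche and Riepl (2026). For a nondegenerate compact interval $J\subset(0,1)$, let
$$d_J(\sigma,H_0)=\sup_{t\in J}\big|\sigma(t)^2/\|\sigma\|_{L^2}^2-1\big|.$$
With $m$ the largest integer strictly below $\beta$, the class $\mathcal H(\beta,L)$ consists of all $f$ with $|f^{(m)}(x)-f^{(m)}(y)|\le L|x-y|^{\beta-m}$. Let $\psi_\beta$ minimize $\|\psi\|_{L^2(\mathbb R)}$ over $\psi\in\mathcal H(\beta,1)$ with $\psi(0)\ge1$. It has compact support and $\psi_\beta(0)=1$ (Leonov, 1997). Define
$$\rho_n=\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+1}},\qquad c_*=\bigg(\frac{4L^{1/\beta}}{(2\beta+1)\|\psi_\beta\|_{L^2}^2}\bigg)^{\frac\beta{2\beta+1}},$$
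$$\Sigma_n(\beta,L,r)=\big\{\sigma:\ \sigma^2/\|\sigma\|_{L^2}^2\in\mathcal H(\beta,L),\ d_J(\sigma,H_0)\ge r\,c_*\rho_n\big\}.$$

### 3.2 Optimal power properties

The benchmark is a lower bound for tests that see the values $Z_{k/n}$ themselves. Brutsche and Riepl state it with the constant $c_*$ for $\beta\le1$. Their bump construction also gives $c_*$ for $\beta>1$, as we verify in Section 5.3.

**Theorem 3.1 (Minimax lower bound).** *Let $\beta,L>0$ and $\epsilon\in(0,1)$. Any level-$\alpha$ tests $\phi_n$ based on $Z_0,Z_{1/n},\dots,Z_1$ satisfy*
$$\limsup_{n\to\infty}\ \inf_{\sigma\in\Sigma_n(\beta,L,1-\epsilon)}\mathbb E_\sigma\phi_n\le\alpha.$$

Our main result is that the ranks attain this bound.

**Theorem 3.2 (Minimax upper bound).** *For all $\beta,\epsilon>0$, $a\in(0,1)$ and $0<L_1\le L_2<\infty$,*
$$\lim_{n\to\infty}\ \inf_{L\in[L_1,L_2]}\ \inf_{\substack{\sigma\in\Sigma_n(\beta,L,1+\epsilon)\\ \sigma\ge a\|\sigma\|_{L^2}}}\mathbb P_\sigma(T_n=1)=1.$$

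The obstacle is the factor $\theta$ in Theorem 2.1. The reconstruction compares $\sigma(t)$ with the volatility at the other times at which the path visits the same level, and this could cancel the signal.

The proof distinguishes two cases. If the averages of $\sigma^2$ over the longest cells are nearly constant, then $\theta$ is too flat to affect the detection constant. If they are not, we find two times at which the path is at the same level while these averages differ. No function of the level can compensate for both.

The lower bound on $\sigma$ can be removed. Enumerate the nondegenerate closed subintervals of $[0,1]$ with rational endpoints as $U_1=[0,1],U_2,\dots$. For each $i\le n$, apply (2.2) at level $\alpha2^{-i}$ to the subsample with $k/n\in U_i$, using its own ranks and sample size. Let $T_n^*$ reject if one of these tests rejects.

**Theorem 3.3 (Sharp adaptivity on the full classes).** *The rank test $T_n^*$ has level $\alpha$ for every $n$. For all $\beta,\epsilon>0$ and $0<L_1\le L_2<\infty$,*
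$$\lim_{n\to\infty}\ \inf_{L\in[L_1,L_2]}\ \inf_{\sigma\in\Sigma_n(\beta,L,1+\epsilon)}\mathbb P_\sigma(T_n^*=1)=1.$$

**Remark 3.4 (Scope).** The tests do not depend on $\beta$, $L$, $J$ or $\epsilon$. Our $\epsilon$ is arbitrary but fixed. For known $g$ and known $\beta\le1$, Brutsche and Riepl allow $\epsilon_n\to0$ with $\epsilon_n^2\log n\to\infty$. We do not claim that refinement for ranks.

**Remark 3.5 (Time-homogeneous diffusions).** The proof of Theorem 3.2 applies equally to the test $\mathbb 1\{\Psi_n>1\}$. By Theorem 2.2, its rejection probability tends to zero under any path law that is absolutely continuous with respect to the law of some $g(W)$. By the Lamperti transform and Girsanov's theorem, this covers $dY=b(Y)dt+\varsigma(Y)dW$ whenever $b$, $\varsigma$, $1/\varsigma$ and $\varsigma'$ are bounded and continuous.

## 4 The information contained in the ranks

We now work under $\mathbb P_1$, so that $Z=W$. Let $\ell_t^x$ be the local time of $W$, normalized as occupation density. For a bounded function $H$ on $[0,1]$, put
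$$\ell^H(x)=\int_0^1H(t)\,d_t\ell_t^x,\qquad \Pi H(t)=\frac{\ell^H(W_t)}{\ell^1(W_t)}.$$
For a fixed path, $\Pi$ is the conditional expectation on $([0,1],dt)$ given the map $t\mapsto W_t$.

Let $F$ be continuous. Write $\mathcal L_n(u)$ for the likelihood ratio of $\mathbf R_n$ under $\sigma^2=1+uF/\sqrt n$ against $\sigma=1$.

**Theorem 4.1 (Rank likelihood).** *Let $\mathcal I(F)=\frac12\|F-\Pi F\|_{L^2}^2$. There are rank statistics $\Delta_n$ and $\mathcal I_n$ such that, for every $u\in\mathbb R$,*
$$\log\mathcal L_n(u)=u\Delta_n-\frac{u^2}2\mathcal I_n+o_{\mathbb P}(1).$$
*Moreover, $(\Delta_n,\mathcal I_n)$ converges in law to $(\sqrt{\mathcal I(F)}\,\mathcal N,\ \mathcal I(F))$, where $\mathcal N$ is standard normal and independent of $W$. If $F$ is not constant, then $\mathcal I(F)>0$ almost surely.*

Two observations drive the proof. Scores of the form $G(W_t)$ come from changes of $g$, so the ranks cannot see them. For the remaining part of the score, we use that the gaps are log-concave given the ranks. A Poincaré inequality of Klartag (2013) then shows that this part is asymptotically a function of the ranks.

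When $Z$ itself is observed and only the overall level of $\sigma$ is a nuisance parameter, the efficient information is $\mathcal I^\circ(F)=\frac12\|F-\int_0^1F\|_{L^2}^2$.

**Theorem 4.2 (Trends and bumps).**

*(i) For $F(t)=t$, we have $\mathbb E\,\mathcal I(F)=\frac5{12}\,\mathcal I^\circ(F)$.*

*(ii) Let $F_h=\psi((\cdot-t)/h)$, where $t\in(0,1)$ and $\psi\not\equiv0$ is continuous with compact support. Then $\mathcal I(F_h)/\mathcal I^\circ(F_h)=1-\mathcal O_{\mathbb P}(\sqrt h)$ as $h\to0$.*

Part (ii) explains Section 3. The least favourable alternatives in sup-norm are narrow bumps, and for these the loss vanishes.

## 5 Proofs

Section 5.1 collects estimates for sums over levels. Sections 5.2–5.5 treat reconstruction and calibration, the lower bound, the upper bounds and the rank likelihood, in this order.

**Notation.** Unless stated otherwise, $a\le\sigma\le1/a$, and constants $C$ may depend on $a$. We write $|I|$ for the cardinality of an index set and $|A|$ for the length of a real interval. The Dirac measure at $x$ is $\boldsymbol\delta_x$, and $\mathcal F_j$ is generated by $\xi_1,\dots,\xi_j$.

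We write $X\preceq Y$, or $X=\mathcal O_\prec(Y)$, if for every $p$ there is $C=C(a,p)$ such that $|X|\le(\log n)^CY$ with probability at least $1-n^{-p}$ for large $n$. Polynomially many such bounds hold simultaneously. Standard Gaussian tail bounds give
$$\xi_k\preceq1,\qquad|K_I|\preceq\sqrt{|I|},\qquad\sum_{k\in I}(\xi_k^2-s_k^2)\preceq\sqrt{|I|},\qquad\sup_{|s-t|\le h}|Z_s-Z_t|\preceq\sqrt h\quad(h\ge1/n).$$
Every cell satisfies $1/h_0\le|I|\le2nh_0$. For all $\gamma,C>0$, we have $h_0^\gamma(\log n)^C\to0$ and $h_0n^\gamma\to\infty$. Finally, put
$$X_I^\circ=(2|I|)^{-1/2}\sum_{k\in I}(\xi_k^2-1).$$

### 5.1 Preliminary lemmas

**Lemma 5.1.** *Let $I$ consist of $m$ consecutive indices. For $k\in I$, let $\pi_{k,z}$ be a deterministic signed measure on $[-|z|,|z|]$, measurable in $z$, with total variation at most $C(1+|z|)^2$ and with $\mathbb E\,\pi_{k,\xi_k}(\mathbb R)=0$. Put $\pi(A)=\sum_{k\in I}\pi_{k,\xi_k}(A-S_{k-1})$. Then, simultaneously for all bounded intervals $A$,*
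$$|\pi|(A)\preceq1+\sqrt m\,|A|,\qquad\pi(A)\preceq(1+\sqrt m\,|A|)^{1/2}.$$

*Proof.* Let $q=\lceil\log n\rceil$. Suppose that $g_k\ge0$ satisfy $\|g_k(\cdot,z)\|_\infty\le(1+|z|)^4$ and $\|g_k(\cdot,z)\|_1\le r(1+|z|)^4$. We claim that
$$\Big\|\sum_{k\in I}g_k(S_{k-1},\xi_k)\Big\|_{L^q(\mathbb P)}\le(\log n)^C(1+r\sqrt m). \tag{5.1}$$
For $k\ge j+2$, the density of $S_{k-1}$ given $\mathcal F_j$ is at most $C(k-j)^{-1/2}$. Hence the conditional expectation given $\mathcal F_j$ of the sum over $k\ge j$ is at most
$$Y=\max_k(1+|\xi_k|)^4+C(1+r\sqrt m).$$
The Garsia–Neveu lemma (Dellacherie and Meyer, 1982, VI.99) then bounds the $L^q$-norm of the whole sum by $q\|Y\|_{L^q}$. This proves (5.1).

Fix $A$. The first assertion follows from Markov's inequality and (5.1), with $g_k(x,z)$ proportional to $|\pi_{k,z}|(A-x)$ and $r=|A|$.

For the second, let $\bar\pi_k=\mathbb E\pi_{k,\xi_k}$ for $k\in I$ and $\bar\pi_k=0$ otherwise. This measure has mass zero, and $\int(1+|y|)\,|\bar\pi_k|(dy)\le C$. For $k\ge j+2$, the conditional mean of the $k$th summand of $\pi(A)$ given $\mathcal F_j$ is $U_{jk}(S_j)$, where
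$$U_{jk}(x)=\int_A\int\big[\varphi_v(w-x-y)-\varphi_v(w-x)\big]\,\bar\pi_k(dy)\,dw.$$
Here $\varphi_v$ is the $\mathcal N(0,v)$ density and $v=\operatorname{Var}(S_{k-1}-S_j)\asymp k-j$. Since $\|\varphi_v'\|_2\le Cv^{-3/4}$ and $\|\varphi_v''\|_1\le C/v$,
$$\|U_{jk}\|_\infty\le\frac{C|A|^{1/2}}{(k-j)^{3/4}},\qquad\|U_{jk}'\|_p\le\frac{C\|\mathbb 1_A\|_p}{k-j}\quad(p=2,\infty).$$

Thus the martingale $\mathbb E[\pi(A)\mid\mathcal F_j]$ is bounded by $C(1+|A|^{1/2}m^{1/4})$ at $j=\min I-1$. Its later increments are $Y_j(S_{j-1},\xi_j)$, where $Y_j(x,z)$ is
$$\pi_{j,z}(A-x)+\bar\pi_{j+1}(A-x-z)+\sum_{k\ge j+2}U_{jk}(x+z)$$
minus its mean over $z\sim\mathcal N(0,s_j^2)$. Consequently,
$$\|Y_j(\cdot,z)\|_p\le C(1+|z|)^2(\log n)\|\mathbb 1_A\|_p\qquad(p=2,\infty).$$
Apply (5.1) to $g_j=Y_j^2/(C\log n)^2$. Burkholder's inequality in $L^{2q}$, whose constant is $\mathcal O(q)$, gives the second assertion.

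Both bounds now hold for all intervals with endpoints in $n^{-1}\mathbb Z\cap[-n,n]$. Outside an event of superpolynomially small probability, $\pi$ is supported in $[-n,n]$. Any subinterval differs from a grid interval by two pieces of length at most $1/n$, and the first bound controls these. ∎

The next lemma is Young's dyadic integration argument at its critical exponent.

**Lemma 5.2.** *Let $A_0$ be a bounded interval, $\lambda>0$, $\pi$ a signed measure and $\phi$ a Borel function. Suppose that, for all intervals $A\subset A_0$,*
$$|\pi|(A)\le1+\lambda|A|,\qquad|\pi(A)|\vee\operatorname{osc}_A\phi\le(1+\lambda|A|)^{1/2}.$$
*Then, for every $x\in A_0$,*
$$\Big|\int_{A_0}(\phi-\phi(x))\,d\pi\Big|\le C(1+\lambda|A_0|)\log(2+\lambda|A_0|).$$

*Proof.* Bisect $A_0$ repeatedly until the pieces have length at most $1/\lambda$. At each stage, approximate $\phi$ on every piece by one of its values there, starting from $\phi(x)$. Stage $j$ changes the integral by at most $2^{j+1}(1+\lambda|A_0|2^{-j})\le C(1+\lambda|A_0|)$. There are $\mathcal O(\log(2+\lambda|A_0|))$ stages, and the final error is at most $\sqrt2\,|\pi|(A_0)$. ∎

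For weights $v=(v_k)$ and $p\in\{0,1\}$, put $N^{v,p}(x)=\sum_kv_k|\xi_k|^p\chi_k(x)$. Let $\omega_\eta(y)=\eta^{-1}(1-|y|/\eta)_+$, which is Lipschitz with constant $\eta^{-2}$.

**Lemma 5.3.** *Let $|v_k|\le1$ and $\eta\in[n^{-1/2},1]$ be deterministic. Simultaneously for all $x$ and $y$,*
$$N^{v,p}(x)-N^{v,p}(y)\preceq(1+\sqrt n\,|x-y|)^{1/2}, \tag{5.2}$$
$$\frac{N^{v,p}(\sqrt n\,x)}{\sqrt n}-\frac1n\sum_{k=1}^nv_k\,\mathbb E|\xi_k|^{p+1}\,\omega_\eta(Z_{k/n}-x)\preceq\sqrt\eta. \tag{5.3}$$

*Proof.* For $A=[x,y)$, we have $\chi_k(x)-\chi_k(y)=\operatorname{sgn}(\xi_k)(\mathbb 1_A(S_k)-\mathbb 1_A(S_{k-1}))$. So (5.2) is Lemma 5.1 with $\pi_{k,z}=v_k|z|^p\operatorname{sgn}(z)(\boldsymbol\delta_z-\boldsymbol\delta_0)$.

Lemma 5.1 also applies to $\pi(dy)=N^{v,p}(y)dy-\sum_kv_k\mathbb E|\xi_k|^{p+1}\boldsymbol\delta_{S_k}(dy)$. The kernel $\omega_\eta$ is a mixture, of total weight $1/\eta$, of indicators of intervals of length at most $2\eta$. Hence
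$$\frac1n\int\omega_\eta(y/\sqrt n-x)\,\pi(dy)\preceq(n\eta)^{-1/2}\le\sqrt\eta.$$
By (5.2), replacing $N^{v,p}(y)$ by $N^{v,p}(\sqrt n\,x)$ in this integral costs $\mathcal O_\prec(\sqrt\eta)$. ∎

### 5.2 Proofs of Section 2

*Proof of Theorem 2.1.* Let $w_k=1/s_k-1$. Then $|w_k|\le C\delta$ and $\theta-1=N^{w,0}/N$. By (5.2), whenever $N(x),N(y)\ge\sqrt n/\log n$,
$$\theta(x)-\theta(y)\preceq\delta\,n^{-1/2}(1+\sqrt n\,|x-y|)^{1/2}. \tag{5.4}$$
Consider the signed measure
$$\nu(dy)=\sum_{k=0}^n\boldsymbol\delta_{S_k}(dy)-\sum_{k=1}^n\frac{\chi_k(y)}{\mu s_k}\,dy.$$
Apart from the single atom at $S_0$, it has the form required in Lemma 5.1. It therefore satisfies both bounds of that lemma with $m=n$.

Let $I$ be admissible, put $m=|I|$, and define $e(dy)=\mu\,\nu(dy)/N(y)$ on $K_I$. Since $N_i=N(S_{(i)})$, definition (2.1) gives the exact decomposition
$$\hat\xi_k=\int\chi_k(y)\theta(y)\,dy+e_k,\qquad e_k=\int\chi_k\,de\qquad(k\in I).$$

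On intervals $A\subset K_I$, we have $1/N\preceq n^{-1/2}$ and, by (5.2), $\operatorname{osc}_A(1/N)\preceq n^{-1}(1+\sqrt n|A|)^{1/2}$. Lemma 5.2 with $\lambda=\sqrt n$, together with $|A|\preceq\sqrt n$, yields
$$e(A)\preceq\frac{(1+\sqrt n|A|)^{1/2}}{\sqrt n}+\frac{1+\sqrt n|A|}n\preceq\frac{(1+\sqrt n|A|)^{1/2}}{\sqrt n}. \tag{5.5}$$
In particular, $e_k\preceq n^{-1/4}$. By (5.4), $\operatorname{osc}_{K_I}\theta\preceq\delta(m/n)^{1/4}$. As $\theta\le1/a$, squaring and summing gives, for $x\in K_I$,
$$\sum_{k\in I}\hat\xi_k^2=\theta(x)^2\sum_{k\in I}\xi_k^2+2\theta(x)\sum_{k\in I}|\xi_k|e_k+\mathcal O_\prec\big(mn^{-1/2}+\delta m(m/n)^{1/4}\big).$$
Here $mn^{-1/2}\le\sqrt m\,(m/n)^{1/4}$, so only the cross term remains.

Put $\phi(y)=e(K_I\cap(-\infty,y])$. Then
$$\sum_{k\in I}|\xi_k|e_k=\int\phi\,d\pi_I,\qquad\pi_I=\sum_{k\in I}\xi_k(\boldsymbol\delta_{S_k}-\boldsymbol\delta_{S_{k-1}}).$$
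The measure $\pi_I$ has mass zero, is supported in $\overline{K_I}$, and satisfies Lemma 5.1. By (5.5), $\operatorname{osc}_A\phi\preceq(nm)^{-1/4}(1+\sqrt m|A|)^{1/2}$. Lemma 5.2 with $\lambda=\sqrt m$ now gives
$$\int\phi\,d\pi_I\preceq(nm)^{-1/4}(1+\sqrt m\,|K_I|)\preceq\sqrt m\,(m/n)^{1/4}.$$
We used $\mathcal O(n^2)$ probabilistic bounds, and all other steps were pathwise. Hence the result holds for all $I$ simultaneously. ∎

*Proof of Theorem 2.2.* The ranks of $cW$ do not depend on $c$, so let $\sigma=1$. Theorem 2.1 gives $X_I-X_I^\circ\preceq h_0^{1/4}$ on admissible cells, and $X_I=0$ on the others. It therefore suffices to treat the statistic formed from the $X_I^\circ$.

We use the inequality of Laurent and Massart (2000), in the form of Lemma 5.3 of Brutsche and Riepl (2026): for real weights $b_k$,
$$\mathbb P_1\Big(\Big|\sum_kb_k(\xi_k^2-1)\Big|\ge2\|b\|_2\sqrt x+2\|b\|_\infty x\Big)\le2e^{-x}.$$
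For a unit vector $v\in\mathbb R^{D_n}$, it gives
$$\mathbb P_1\Big(\sum_iv_iX^\circ_{I_{j,l+i}}\ge\sqrt{2x}+\sqrt{2h_0}\,x\Big)\le2e^{-x}.$$
Take $x=x_j=\log2^j+2D_n^2$, and let $v$ range over a $(1/\log n)$-net of the sphere with at most $(3\log n)^{D_n}$ points. The union over $v$, $l$ and $j$ has probability at most $2(\log_2n)(3\log n)^{D_n}e^{-2D_n^2}\to0$.

Outside this event, each Euclidean norm at level $j$ is at most
$$\frac{\sqrt{2x_j}+\sqrt{2h_0}\,x_j}{1-1/\log n}=\sqrt{2\log2^j}+o(1).$$
The remainder is uniform in $j$, because $x_j=\mathcal O(\log n)$ and $D_n^2/\sqrt{j_0}\to0$. ∎

### 5.3 Proof of the lower bound

*Proof of Theorem 3.1.* Let $h=(c_*\rho_n/L)^{1/\beta}$, $r=1-\epsilon/2$ and
$$\sigma_i^2=1+rLh^\beta\psi_\beta\big((\cdot-t_i)/h\big),\qquad i=1,\dots,M.$$
Here $M\asymp1/h$, and the $t_i\in J$ are chosen so that the supports of the bumps are more than $1/n$ apart. Since $\|\sigma_i\|_{L^2}^2=1+\mathcal O(h^{\beta+1})$, we have $\sigma_i\in\Sigma_n(\beta,L,1-\epsilon)$ for large $n$.

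Under $\mathbb P_1$, the likelihood ratios $\Lambda_i$ are independent with mean one. For $\gamma\in(0,1)$, with $s_k$ computed from $\sigma_i$,
$$\begin{aligned}\log\mathbb E_1\Lambda_i^{1+\gamma}&=-\frac12\sum_k\big[\gamma\log s_k^2+\log(1-\gamma(s_k^2-1))\big]\\&=(1+o(1))\frac{\gamma(1+\gamma)}4\sum_k(s_k^2-1)^2\ \le\ (1+o(1))\,\gamma(1+\gamma)r^2\log M.\end{aligned}$$
The last step uses Jensen's inequality and the definition of $c_*$.

Choose $\gamma$ with $(1+\gamma)r^2<1$. The von Bahr–Esseen inequality gives
$$\mathbb E_1\Big|\frac1M\sum_i\Lambda_i-1\Big|^{1+\gamma}\le CM^{-\gamma}\max_i\mathbb E_1\Lambda_i^{1+\gamma}\to0.$$
Hence $M^{-1}\sum_i\mathbb E_{\sigma_i}\phi_n\le\alpha+o(1)$. ∎

### 5.4 Proof of the upper bounds

Call a cell *near $s$* if all its indices satisfy $|k/n-s|\le3h_0$.

**Lemma 5.4.** *Let $a\le\sigma_n\le1/a$, and let $t_n\in[0,1]$ be deterministic. With probability tending to one, every cell near a time $s$ with $Z_s=Z_{t_n}$ is admissible.*

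*Proof.* If $I$ is such a cell and $\sqrt n\,x\in K_I$, then $x-Z_{t_n}\preceq\sqrt{h_0}$. By (5.3) with $\eta=h_0^{1/5}$ and the Lipschitz bound for $\omega_\eta$,
$$\frac{N(\sqrt n\,x)}{\sqrt n}\ge\mu a\int_0^1\omega_\eta(Z_t-Z_{t_n})\,dt-\mathcal O_\prec(h_0^{1/10}).$$
A time change on the longer of $[0,t_n]$ and $[t_n,1]$ bounds the integral from below by $a^2\int_0^{a^2/2}\omega_\eta(B_t)\,dt$, where $B$ is a standard Brownian motion. This converges in law to a multiple of the local time of $B$ at zero, which is almost surely positive. ∎

The next lemma says that a function of time cannot pass for a function of the level.

**Lemma 5.5.** *For $a,\gamma\in(0,1)$ there is $c_0>0$ with the following property. If $a\le\sigma\le1/a$ and $F$ is continuous on $[0,1]$, then some deterministic $t$ satisfies*
$$\mathbb P_\sigma\big(\exists s:\ Z_s=Z_t,\ |F(s)-F(t)|\ge c_0\operatorname{osc}F\big)\ge1-\gamma.$$

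*Proof.* We may assume $\operatorname{osc}F=1$. The reversed process $Z_{1-t}-Z_1$ is again of the form (1.1), so we may also assume $\operatorname{osc}_{[1/2,1]}F\ge1/2$.

Split $[1/2,1]$ into $Q\ge16$ equal pieces. On one of them, with left endpoint $t'$, the oscillation of $F$ is at least $1/(2Q)$. By continuity, this piece contains times $t_1,\dots,t_Q$ whose $F$-values differ pairwise by at least $2c_0$, where $c_0=1/(4Q^2)$.

Let $t_0=t'-Q^{-1/2}\ge1/4$, and let $\tau_x$ be the first hitting time of $x$. The sets
$$A_i=\{x\in Z([0,t_0]):\ |F(\tau_x)-F(t_i)|<c_0\}$$
are disjoint and determined by the path up to $t_0$. Given that path, the $Z_{t_i}$ are Gaussian with a common mean and with variance ratios $1+\mathcal O(Q^{-1/2})$. Their conditional laws are thus within $CQ^{-1/2}$ of each other in total variation. Disjointness gives
$$\frac1Q\sum_{i=1}^Q\mathbb P_\sigma(Z_{t_i}\in A_i)\le\frac1Q+\frac C{\sqrt Q}.$$
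Choose $i$ for which the probability is smallest.

Both $\max_{[0,t_0]}Z-Z_{t_0}$ and $Z_{t_0}-\min_{[0,t_0]}Z$ have the law of $|Z_{t_0}|$. Hence $\mathbb P_\sigma(Z_{t_i}\notin Z([0,t_0]))\to0$ as $Q\to\infty$, uniformly in $\sigma$ and $F$. For large $Q=Q(a,\gamma)$, the claim follows with $t=t_i$ and $s=\tau_{Z_t}$. ∎

*Proof of Theorem 3.2.* Take any $L_n\in[L_1,L_2]$ and any $\sigma_n$ in the corresponding class, normalized by $\|\sigma_n\|_{L^2}=1$. The $\sigma_n$ are uniformly bounded (Brutsche and Riepl, 2026, Lemma 5.4), so after decreasing $a$ we have $a\le\sigma_n\le1/a$. We use repeatedly that uniformly bounded subsets of $\mathcal H(\beta,L)$, on intervals of length at least one, are equicontinuous and have their limits in $\mathcal H(\beta,L)$.

By Theorem 2.2, $\kappa_n^\alpha\le1$ for large $n$. It suffices to show that every subsequence has a further subsequence along which $\mathbb P_{\sigma_n}(\Psi_n\le1)\to0$. On $\{\Psi_n\le1\}$, all cells satisfy
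$$|X_I|\le1+\sqrt{2\log n}. \tag{5.6}$$
Call the cells of level $j_0$ *coarse*, and put
$$f_n=\sigma_n^2-1,\qquad\delta_n=\|f_n\|_{\sup},\qquad f_I=\frac1{|I|}\sum_{k\in I}(s_k^2-1),\qquad b_n=\max_{I\text{ coarse}}|f_I|.$$
The ratio $\delta_n/\rho_n$ is bounded away from zero. Along a subsequence, one of the following cases occurs.

**Case 1: $b_n\ge c\delta_n$ for some $c>0$.** Let $F_n$ interpolate the values $f_I$ linearly between the midpoints $(l-\frac12)h_0$ of the coarse cells, and be constant beyond the outermost midpoints. Since $\sum_{I\text{ coarse}}|I|f_I=0$, we have $\operatorname{osc}F_n\ge c\delta_n$. Fix $\gamma\in(0,1)$, and let $t_n$ be given by Lemma 5.5 for $F_n$.

Work on $\{\Psi_n\le1\}$. For admissible coarse $I$ and $x\in K_I$, Theorem 2.1 and (5.6) give
$$\theta(x)^2(1+f_I)-1\preceq(nh_0)^{-1/2}+\delta_nh_0^{1/4}\preceq\delta_nh_0^{1/4}.$$
Since $\theta\ge a$, it follows that $f_I=\theta(x)^{-2}-1+\mathcal O_\prec(\delta_nh_0^{1/4})$.

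Suppose that $Z_s=Z_{t_n}$. Outside an event of vanishing probability, the coarse cells near $s$ and near $t_n$ are admissible, by Lemma 5.4. All points of their ranges $K_I$ lie within $\mathcal O_\prec(\sqrt{nh_0})$ of each other. By (5.4), their values $f_I$ therefore differ by $\mathcal O_\prec(\delta_nh_0^{1/4})$.

Thus $F_n(s)-F_n(t_n)=o(\delta_n)$, simultaneously for all such $s$. Lemma 5.5 now gives $\limsup\mathbb P_{\sigma_n}(\Psi_n\le1)\le\gamma$, and $\gamma$ was arbitrary.

**Case 2: $b_n=o(\delta_n)$.** Equicontinuity gives $\delta_n\le b_n+o(1)$, so $\delta_n\to0$. We first show that $\theta$ is negligible. On each coarse cell $I$, write
$$\frac1{s_k}-1=\bar w_I+v_k,\qquad\bar w_I=\frac{\sum_{k\in I}(1-s_k)}{\sum_{k\in I}s_k}=\mathcal O(b_n+\delta_n^2)=o(\delta_n).$$
Then $|v_k|\le C\delta_n$ and $\sum_{k\in I}v_ks_k=0$.

Apply (5.3) with $p=0$ and $\eta=h_0^{1/5}$. Because the cell sums vanish, we may subtract from $\omega_\eta(Z_{k/n}-x)$ its value at the first index of the coarse cell containing $k$. This yields
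$$\sup_x\frac{|N^{v,0}(x)|}{\sqrt n}\preceq\delta_n\big(\sqrt\eta+\eta^{-2}\sqrt{h_0}\big)=2\delta_nh_0^{1/10}.$$
Since $|\theta-1|\le\max_I|\bar w_I|+|N^{v,0}|/N$, we get $\theta=1+o_{\mathbb P}(\delta_n)$ uniformly on $\{N\ge\sqrt n/\log n\}$. Also, $\sum_{k\in I}\xi_k^2=\mathcal O_{\mathbb P}(|I|)$ uniformly over cells. Theorem 2.1 therefore gives, uniformly over admissible cells,
$$X_I=X_I^\circ+o_{\mathbb P}\big(1+\delta_n\sqrt{|I|}\big),\qquad\mathbb EX_I^\circ=\sqrt{|I|/2}\,f_I,\qquad\operatorname{Var}X_I^\circ\le a^{-4}. \tag{5.7}$$
The cells used below are near a deterministic time $t_n$. By Lemma 5.4, they are admissible with probability tending to one.

*Case 2a: $\delta_n/\rho_n\to\infty$.* Let $t_n$ maximize $|f_n|$ on $[0,1]$, and take the cell $I$ at $t_n$ with $2^{-j}\asymp\rho_n^{1/\beta}=o(\delta_n^{1/\beta})$. The functions $f_n(t_n+\delta_n^{1/\beta}\,\cdot)/\delta_n\in\mathcal H(\beta,L_2)$ are bounded by one, hence equicontinuous. Thus $|f_I|\sim\delta_n$, and
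$$|\mathbb EX_I^\circ|\asymp\delta_n\sqrt{|I|}\asymp(\delta_n/\rho_n)\sqrt{\log n}.$$
By (5.7), the bound (5.6) fails with probability tending to one.

*Case 2b: $\delta_n=\mathcal O(\rho_n)$.* Define $h_n$ by $L_nh_n^\beta=(1+\epsilon)c_*\rho_n$, and choose $t_n\in J$ with $|f_n(t_n)|\ge L_nh_n^\beta$. Along a subsequence, $f_n(t_n+h_n\,\cdot)/(L_nh_n^\beta)$ converges locally uniformly on $\mathbb R$ to some $f\in\mathcal H(\beta,1)$ with $|f(0)|\ge1$. By the definition of $\psi_\beta$, there is $r<\infty$ with
$$(1+\epsilon)\int_{-r}^rf^2>\|\psi_\beta\|_{L^2}^2.$$

Choose $j$ with $2^{-j}\asymp h_n/\sqrt{D_n}$. There are $\mathcal O(\sqrt{D_n})$ cells of level $j$ inside $[t_n-rh_n,t_n+rh_n]$, so they all occur in one of the sums defining $\Psi_n$. Summing over these cells, for large $n$,
$$\sum_I(\mathbb EX_I^\circ)^2\sim\frac n2L_n^2h_n^{2\beta+1}\int_{-r}^rf^2=(1+\epsilon)^{2+1/\beta}\,\frac{2\log n}{2\beta+1}\,\frac{\int_{-r}^rf^2}{\|\psi_\beta\|_{L^2}^2}\ge(1+\epsilon)\frac{2\log n}{2\beta+1}.$$
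By (5.7), the vector $(X_I)_I$ differs from $(\mathbb EX_I^\circ)_I$ by $o_{\mathbb P}(\sqrt{\log n})$ in Euclidean norm. Since $2\log2^j\sim2\log n/(2\beta+1)$, we conclude that $\Psi_n\to\infty$ in probability. ∎

*Proof of Theorem 3.3.* The level is at most $\sum_i\alpha2^{-i}\le\alpha$. Take normalized alternatives $\sigma_n$. Along a subsequence, $\sigma_n^2$ converges uniformly to a continuous $q\ge0$ with $\int_0^1q=1$.

If $\min q>0$, Theorem 3.2 applies to the test on $U_1$.

Otherwise, there is a fixed $U_i$ on which $q$ is positive and not constant. After rescaling time, the subsample in $U_i$ follows model (1.1). Its normalized squared volatility is bounded below, belongs to a fixed class $\mathcal H(\beta,L')$, and converges uniformly to a nonconstant function. Its distance $d_{J'}$ from $H_0$ is thus bounded away from zero for some compact interval $J'\subset(0,1)$. Theorem 3.2 applies to the test on $U_i$. ∎

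### 5.5 Proofs of Section 4

For a function $H$ on $[0,1]$, put
$$\mathcal S_n(H)=\frac1{2\sqrt n}\sum_{k=1}^nH\Big(\frac{k-1}n\Big)(\xi_k^2-1),$$
and define $N^{H,1}$ with the same weights $H((k-1)/n)$.

The stable martingale central limit theorem (Jacod and Shiryaev, 2003, Theorem IX.7.28) gives
$$\mathcal S_n(H)\to2^{-1/2}\int_0^1H\,dB \tag{5.8}$$
stably with respect to $W$, where $B$ is an independent Brownian motion. This holds jointly for finitely many $H$ that are bounded, continuous and adapted, or are indicators of intervals. By stability, it extends to linear combinations of these with $W$-measurable coefficients.

A Taylor expansion shows that the likelihood ratio of the full sample satisfies
$$\log\mathcal L_n^\circ(u)=u\mathcal S_n(F)-\frac{u^2}4\|F\|_{L^2}^2+o_{\mathbb P}(1). \tag{5.9}$$
The rank likelihood ratio is $\mathcal L_n(u)=\mathbb E[\mathcal L_n^\circ(u)\mid\mathbf R_n]$.

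*Proof of Theorem 4.1.*

**Step 1: the ranks determine the path.** Let $y_i=S_{(i)}-S_{(i-1)}$ and $\chi_{ki}=\chi_k(S_{(i)})$. The $\chi_{ki}$ depend only on the ranks, and $|\xi_k|=\sum_i\chi_{ki}y_i$. Given the ranks, $y$ has density proportional to $e^{-V}$ on $(0,\infty)^n$, where
$$V(y)=\frac12\sum_k\Big(\sum_i\chi_{ki}y_i\Big)^2.$$
The function $V(y_1^2,\dots,y_n^2)$ is convex. For densities with this property, Theorem 1.1 of Klartag (2013) states that every integrable, locally Lipschitz $\Phi$ satisfies
$$\operatorname{Var}(\Phi\mid\mathbf R_n)\le4\sum_i\mathbb E\big[y_i^2(\partial_i\Phi)^2\mid\mathbf R_n\big]. \tag{5.10}$$

Now $|\partial_iS_k|\le1$ and $\sum_iy_i^2\le(S_{(n)}-S_{(0)})\max_k|\xi_k|$. Hence $\mathbb E\operatorname{Var}(W_{k/n}\mid\mathbf R_n)\le C\sqrt{\log n/n}$. Bounded Lipschitz functions of finitely many values of $W$ are dense in $L^1$, so
$$\mathbb E[Y\mid\mathbf R_n]\to Y\ \text{ in }L^1\quad\text{for every integrable functional }Y\text{ of }W. \tag{5.11}$$

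**Step 2: scores that the ranks determine.** Let $H$ be a bounded step function with a deterministic partition and $W$-measurable heights. Put $H_n=\mathbb E[H\mid\mathbf R_n]$. We claim that
$$\limsup_n\mathbb E\operatorname{Var}\big(\mathcal S_n(F-H_n)\mid\mathbf R_n\big)\le4\sqrt{105}\,\big(\mathbb E\|\Pi F-H\|_{L^4}^4\big)^{1/2}. \tag{5.12}$$

Put $\zeta_i=y_i\partial_iV=y_iN^{1,1}(S_{(i)})$. Every step crossing gap $i$ has length at least $y_i$, so $y_i\partial_i\zeta_i=\zeta_i+y_i^2N_i\le2\zeta_i$. Integration by parts gives, for integers $p\ge0$,
$$\mathbb E\zeta_i^{p+1}=\mathbb E\,\partial_i(y_i\zeta_i^p)\le(2p+1)\,\mathbb E\zeta_i^p.$$
In particular, $\mathbb E\zeta_i^4\le105$.

Let $q_n=N^{F-H_n,1}/N^{1,1}$, with $0/0=0$. This ratio is uniformly bounded, and
$$y_i\,\partial_i\mathcal S_n(F-H_n)=n^{-1/2}\zeta_i\,q_n(S_{(i)}).$$
By (5.10) and the Cauchy–Schwarz inequality, the expected conditional variance in (5.12) is at most
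$$4\sqrt{105}\,\Big(\mathbb E\,\frac1n\sum_iq_n(S_{(i)})^4\Big)^{1/2}.$$

Let $v$ be a deterministic continuous function or the indicator of an interval. Then (5.3) with $\eta=n^{-1/5}$, the occupation formula and the continuity of local time show that $n^{-1/2}N^{v,1}(\sqrt n\,\cdot)\to\ell^v$ uniformly, in probability. By linearity and (5.11), the same holds for $F-H_n$, with limit $\ell^{F-H}$.

For fixed $t$, we have $\ell^1(W_t)>0$ almost surely. Hence $q_n(S_{\lceil nt\rceil})\to\Pi(F-H)(t)$ in probability, and bounded convergence gives
$$\mathbb E\,\frac1n\sum_iq_n(S_{(i)})^4\to\mathbb E\|\Pi(F-H)\|_{L^4}^4.$$
Finally, $\Pi(F-H)=\Pi(\Pi F-H)$ and $\Pi$ contracts $L^4$. This proves (5.12).

**Step 3: scores that the ranks cannot see.** For $G\in C_c^\infty(\mathbb R)$ and large $n$, the map $g_n(x)=x-(2\sqrt n)^{-1}\int_0^xG$ is an increasing diffeomorphism fixing zero. Let $\Lambda_n(G)$ be the density of the law of $(g_n^{-1}(W_{k/n}))_k$ with respect to that of $(W_{k/n})_k$. The two vectors have the same ranks, so
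$$\mathbb E[\Lambda_n(G)\mid\mathbf R_n]=1. \tag{5.13}$$

Let $\tilde G_k$ be the mean of $G$ between $W_{(k-1)/n}$ and $W_{k/n}$. A change of variables gives
$$\log\Lambda_n(G)=\sum_k\log\Big(1-\frac{G(W_{k/n})}{2\sqrt n}\Big)+\frac12\sum_k\xi_k^2\Big[1-\Big(1-\frac{\tilde G_k}{2\sqrt n}\Big)^2\Big].$$
Here $\tilde G_k=G(W_{(k-1)/n})+G'(W_{(k-1)/n})\xi_k/(2\sqrt n)+\mathcal O(\xi_k^2/n)$. The martingale sum $n^{-1}\sum_kG'(W_{(k-1)/n})\xi_k^3$ tends to zero. Therefore
$$\log\Lambda_n(uG)=u\mathcal S_n(G(W))-\frac{u^2}4\|G(W)\|_{L^2}^2+o_{\mathbb P}(1). \tag{5.14}$$
The remainders in (5.9) and (5.14) are uniform for bounded $u$.

**Step 4: the expansion.** Fix $\epsilon>0$. Along each path, $\Pi F$ is a function of $W_t$ bounded by $\|F\|_{\sup}$. We can therefore choose $G_1,\dots,G_M\in C_c^\infty$, a $W$-measurable index $\iota\le M$, and $H$ as in Step 2, such that
$$\mathbb E\|\Pi F-G_\iota(W)\|_{L^4}^4+\mathbb E\|\Pi F-H\|_{L^4}^4\le\epsilon.$$
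By (5.11), there are rank-measurable indices $\iota_n$ with $\mathbb P(\iota_n\ne\iota)\to0$. Define
$$\Delta_n=\mathbb E[\mathcal S_n(F-H_n)\mid\mathbf R_n],\qquad\mathcal I_n=\mathbb E[\mathcal I(F)\mid\mathbf R_n],$$
and put $\Gamma_n=\exp(u\Delta_n-u^2\mathcal I_n/2)$ and $\Lambda_n=\Lambda_n(uG_{\iota_n})$. Identity (5.13) holds for this $\Lambda_n$ as well.

By (5.9), (5.11), (5.14) and the identity $2\mathcal I(F)=\|F\|_{L^2}^2-\|\Pi F\|_{L^2}^2$,
$$\begin{aligned}\log\frac{\mathcal L_n^\circ(u)}{\Gamma_n\Lambda_n}={}&u\big[\mathcal S_n(F-H_n)-\Delta_n\big]+u\,\mathcal S_n(H-G_\iota(W))\\&+\frac{u^2}4\big[\|G_\iota(W)\|_{L^2}^2-\|\Pi F\|_{L^2}^2\big]+o_{\mathbb P}(1).\end{aligned}$$
By (5.12) and (5.8), the three terms vanish in probability as $n\to\infty$ and then $\epsilon\to0$.

Let $\epsilon=\epsilon_n\to0$ slowly enough that these approximations remain valid for $|u|\le1/\epsilon_n$. Then $\mathcal L_n^\circ(u)=\Gamma_n\Lambda_ne^{o_{\mathbb P}(1)}$ for every $u$. Jointly with $W$, we also have the convergence in law
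$$\Delta_n\to2^{-1/2}\int_0^1(F-\Pi F)\,dB,\qquad\log\Lambda_n\to\frac u{\sqrt2}\int_0^1\Pi F\,dB-\frac{u^2}4\|\Pi F\|_{L^2}^2.$$
Together with (5.11), this gives the asserted limit of $(\Delta_n,\mathcal I_n)$.

We conclude by a uniform integrability argument, as in Hoff, Niu and Wellner (2014, Theorem 2.1). Both $\mathcal L_n^\circ(u)$ and $\Lambda_n$ have mean one and converge in law to variables of mean one, so they are uniformly integrable. Hence, for every $b$,
$$\mathbb E\big[|\mathcal L_n^\circ(u)-\Gamma_n\Lambda_n|\,;\ \Gamma_n\le b\big]\to0.$$
Condition on the ranks and use (5.13). Since $\log\Gamma_n$ is tight, we obtain $\log\mathcal L_n(u)=\log\Gamma_n+o_{\mathbb P}(1)$.

**Step 5: positivity.** Let $F$ be nonconstant, and take $t$ from Lemma 5.5. On $\{\mathcal I(F)=0\}$, continuity gives $F(s)=\ell^F(W_s)/\ell^1(W_s)$ at every $s$ with $\ell^1(W_s)>0$. Almost surely, this includes all $s$ with $W_s=W_t$, so $F(s)=F(t)$ for these $s$. Thus $\mathbb P(\mathcal I(F)=0)\le\gamma$ for every $\gamma>0$. ∎

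*Proof of Theorem 4.2.* (i) For a time horizon $T$, put
$$A(T)=\int_{\{x:\ \ell_T^x>0\}}\frac1{2\ell_T^x}\int_0^T\!\!\int_0^T(s-t)^2\,d\ell_s^x\,d\ell_t^x\,dx.$$
The occupation formula gives $A(1)=\|F-\Pi F\|_{L^2}^2$. By scaling, $\mathbb EA(T)=T^3\,\mathbb EA(1)$. Now let $T$ be an independent exponential time of rate $1/2$, so that $\mathbb EA(T)=48\,\mathbb EA(1)$.

The level $x$ is reached before $T$ with probability $e^{-|x|}$. Given this event, we use the excursions from $x$, marked at rate $1/2$ per unit of time (Revuz and Yor, 1999, Chapter XII). The local time $\ell_T^x$ at the first marked excursion is standard exponential. The lengths of the unmarked excursions form an independent subordinator $\tau$ with Laplace exponent $\sqrt{1+2\lambda}-1$. In particular,
$$\mathbb E(\tau_b-\tau_c)^2=(b-c)^2+|b-c|.$$
Given $\ell_T^x=l$, the integrand in $A(T)$ thus has mean
$$\frac1{2l}\int_0^l\!\!\int_0^l\big[(b-c)^2+|b-c|\big]\,db\,dc=\frac{l^3}{12}+\frac{l^2}6.$$
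Averaging over $l$ gives $5/6$, and $\int e^{-|x|}dx=2$. Hence $\mathbb EA(1)=\frac53\cdot\frac1{48}=\frac5{144}$. Since $\|F-\frac12\|_{L^2}^2=\frac1{12}$, the ratio is $5/12$.

(ii) We have $\|\Pi F_h\|_{L^2}^2=\int(\ell^{F_h})^2/\ell^1\,dx$. On the support of $\ell^{F_h}$, the denominator converges uniformly to $\ell^1(W_t)>0$. By scaling, the law of $h^{-3/2}\int(\ell^{F_h})^2dx$ does not depend on $h$ for small $h$. So $\|\Pi F_h\|_{L^2}^2=\mathcal O_{\mathbb P}(h^{3/2})$, whereas $\|F_h\|_{L^2}^2=h\|\psi\|_{L^2}^2$ and $(\int F_h)^2=\mathcal O(h^2)$. ∎
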